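# A Short Consistency Proof for the AOAT Node Selection Policy in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

Liu, Peng, Zhang, and Zhou (2024) propose the node selection policy AOAT and state that it is consistent. Their proof imports its main step, that every action is sampled infinitely often, from a theorem on one-stage ranking and selection. We prove this step directly, by two comparisons of scores, for Gaussian and Bernoulli samples together. The printed statement needs a correction, because two actions with the same posterior can block each other forever. Under the original sampling assumptions, we prove all of its conclusions on almost every run in which ties between posterior means eventually cease. When the action values are distinct, this condition is also necessary. It holds automatically for generic priors, and a one-line rule for ties gives consistency for all priors.

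*Key words*: Monte Carlo Tree Search, Node Selection Policy, Ranking and Selection, Consistency

## 1. Introduction

Monte Carlo Tree Search (MCTS) is widely used for sequential decision problems that are too large to enumerate. Its node selection policy decides where the simulations go. A basic requirement on this policy is consistency: with an unlimited budget, the search should recover the optimal actions and their values.

Liu et al. (2024) treat node selection as a multi-stage ranking and selection (R&S) problem. Their policy, AOAT, runs the Asymptotically Optimal Allocation Procedure (AOAP) of Peng et al. (2018) at every state, and their Proposition 2 asserts its consistency. The proof supposes that the whole tree has been expanded, invokes Theorem 3 of Peng et al. (2018) for infinite sampling, and then runs a forward and a backward induction. The imported theorem concerns Gaussian samples, although AOAT also has a Bernoulli form.

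The proposition cannot be proved verbatim, since it is false for some priors. This work makes the following contributions.

- We prove infinite sampling by one elementary argument for both distributions. Consistency then takes a single forward induction. No result on AOAP is used, and expansion of the tree is proved rather than supposed.
- We identify the missing condition, which is that ties between posterior means must not persist. For distinct action values, it describes exactly the runs on which the original conclusions hold, up to a null set.
- We show by counterexamples that neither this condition nor the sampling assumption of Liu et al. (2024) can simply be dropped.

Section 2 reviews related work, Section 3 gives the model and the results, Section 4 presents the counterexamples, and Section 5 concludes. The proofs are in the appendix.

## 2. Literature Review

Two lines of work are relevant: value estimation in MCTS, and consistency of sampling policies.

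### 2.1. Value Estimation in MCTS

An interior node must both identify its best action and report that action's value to its parent. Tolpin and Shimony (2012) and Feldman and Domshlak (2014) discuss the conflict between these tasks, and Section 4.2 is an instance of it. Yue et al. (2026) study estimators that use the current Bellman estimate of a child in place of an average of old payoffs. We borrow that backup in Remark 3.

### 2.2. Consistency of Sampling Policies

The closest works are Peng et al. (2018) and Liu et al. (2024). Zhang et al. (2022) state an earlier tree version and defer its proof. Zhang et al. (2023) extend AOAP to subset selection with distinct means. They also describe the policy as minimizing the largest noise-to-signal ratio, which is the form we use.

Our proof starts from a standard observation about myopic policies (Frazier et al. 2008, Peng et al. 2018). One more sample of a neglected action removes a fixed amount of variance, whereas one more sample of a heavily sampled action removes almost none. For AOAT this is not enough, because its score is a minimum over pairs, and improving one pair may leave the minimum unchanged. What we add is that this obstruction forces a posterior mean to converge faster than it can.

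Equal true means are a known difficulty for the related Top Two policies (Jourdan et al. 2022, Nguyen and Dam 2026). We allow them, at the cost of one supplementary argument in Section B of the appendix.

## 3. Methodology

We first restate the model and policy of Liu et al. (2024), and then give the results.

### 3.1. MCTS on MDPs

Consider a finite Markov decision process (MDP) with horizon $H$, deterministic transitions, and root $s_{t_0}$. The time step is part of the state. Let $\mathcal S$ be the set of states reachable at steps $t_0,\dots,H-1$. Write $Q^*(s,a)$ for the optimal action values and $V^*(s)=\max_a Q^*(s,a)$. As the original statement presupposes, each $s\in\mathcal S$ has a unique optimal action $a^*(s)$. Other actions may have equal values, and rewards may be sparse or dense.

A rollout descends from the root until it meets a new state or the end of the horizon. Each state-action pair on its path receives one sample. A *visit* to $s$ is an occasion on which an action is selected at $s$. Thus every arrival at $s$ after the first is a visit.

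### 3.2. The Sampling Model and the AOAT Policy

We adopt the assumption in Section 3.2 of Liu et al. (2024). The successive samples $X_1,X_2,\dots$ of a pair $(s,a)$ are i.i.d. with mean $\mu=Q^*(s,a)$, and are either Gaussian or Bernoulli. As usual in R&S, the sequences of different actions at one state are independent. Decisions at $s$ depend only on the samples already revealed at $s$ and possibly on independent randomization.

After $n$ samples, the posterior mean is

$$m=\frac{\kappa m^0+X_1+\dots+X_n}{\kappa+n},\tag{1}$$

where $m^0$ is the prior mean. The constant $\kappa>0$, the posterior variance $v$, and the look-ahead variance $\tilde v$ are as follows.

**Gaussian Assumption:** With known sampling variance $\sigma>0$ and prior variance $\sigma^0$,

$$\kappa=\frac{\sigma}{\sigma^0},\qquad v=\frac{\sigma}{\kappa+n},\qquad \tilde v=\frac{\sigma}{\kappa+n+1}.$$

**Bernoulli Assumption:** With a $Beta(\alpha,\beta)$ prior, $m^0=\alpha/(\alpha+\beta)$ and

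$$\kappa=\alpha+\beta,\qquad v=\frac{m(1-m)}{\kappa+n+1},\qquad \tilde v=\frac{m(1-m)}{\kappa+n+2}.$$

Let $B$ be the largest $\sigma$ in the first case and $1/4$ in the second. In both cases,

$$0<\tilde v<v\le \frac{B}{\kappa+n}.\tag{2}$$

Fix a state and index these quantities by its actions. The *leader* $b$ is an action with the largest posterior mean. For $a\ne b$, put $d_a=m_b-m_a+\varepsilon$. Here $\varepsilon=0$ gives the basic policy, and $\varepsilon>0$ gives the perturbation that Liu et al. (2024) suggest for Bernoulli samples. Their equations (10)–(12) select an action $i$ maximizing

$$\mathcal V(i)=\min_{a\ne b}\frac{d_a^2}{v_b^{\,i}+v_a^{\,i}},\qquad\text{where } v_a^{\,i}=\begin{cases}\tilde v_a,&a=i,\\ v_a,&a\ne i.\end{cases}\tag{3}$$

Any maximizer may be chosen. A state with only one action selects that action.

### 3.3. Consistency of AOAT

Call a visit *tied* if two actions at that state currently have the same posterior mean.

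**Proposition 1.** *Fix $s\in\mathcal S$. Almost surely, if $s$ has infinitely many visits, and all but finitely many of them are untied and follow (3), then every action at $s$ is selected infinitely often.*

Let $Q^K(s,a)$ be the posterior mean after $K$ rollouts. Let $V^K(s)=\max_aQ^K(s,a)$, and let $\hat a^K(s)$ be a maximizer. The conclusion of Proposition 2 of Liu et al. (2024) is that, as $K\to\infty$,

$$Q^K(s,a)\to Q^*(s,a),\qquad V^K(s)\to V^*(s),\qquad \hat a^K(s)\to a^*(s)\tag{4}$$

for every $s\in\mathcal S$ and every action $a$ at $s$.

**Proposition 2.** *Under AOAT, with either sampling distribution, any priors, and any $\varepsilon\ge0$, (4) holds on almost every run that has finitely many tied visits. Conversely, if the action values at each state are pairwise distinct, every run satisfying (4) has finitely many tied visits.*

The next result gives conditions that can be checked before the search begins.

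**Proposition 3.** *The limits (4) hold almost surely in each of the following cases.*

*(i) The samples are Gaussian, and at each state either the prior means are pairwise distinct or every action is sampled once before (3) is applied.*

*(ii) The samples are Bernoulli, the parameters $\beta$ are arbitrary, and the vector of parameters $\alpha$ lies outside a Lebesgue null set that depends only on the $\beta$'s.*

*(iii) The samples are of either type, the priors are arbitrary, and (3) is replaced at tied visits by the selection of a least-sampled action.*

**Remark 1.** These results hold for fixed true values, so they also hold when the values are drawn from the priors. When a value network supplies the prior means, the first alternative in (i) asks only that it give different outputs on sibling states. The network need not be accurate.

**Remark 2.** The idea behind Proposition 1 is as follows. An abandoned action cannot keep leading, since it would then be selected. The abandoned action that is hardest to distinguish from the leader would also be selected, unless a second one were almost equally hard. Such a near equality confines $m_b$ to a window of width $O(v_b)$, which is too narrow for the fluctuations of a posterior mean.

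The proofs of all three propositions are in Section A of the appendix.

## 4. Counterexamples

### 4.1. Tied Posteriors

Let the root have three actions, each followed by a forced move and a directly simulated reward. The sampling assumption then holds exactly. Give actions 2 and 3 the same prior. While both are unsampled and $m_1>m_2=m_3$, we have

$$\mathcal V(2)=\mathcal V(3)=\frac{d_2^2}{v_1+v_2}<\frac{d_2^2}{\tilde v_1+v_2}=\mathcal V(1).$$

Action 1 is therefore the only maximizer of (3), for every $\varepsilon\ge0$.

For Bernoulli samples, take priors $Beta(2,1)$, $Beta(1,1)$, $Beta(1,1)$ and values $0.75$, $0.9$, $0.1$. Then $m_1>1/2$ exactly when one plus the number of successes of action 1 exceeds its number of failures. By the gambler's ruin formula, this remains true forever with probability $1-0.25/0.75=2/3$. On that event the optimal action is never tried, and all three limits in (4) fail.

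For Gaussian samples, take all variances equal to 1, prior means $1,0,0$, and values $1,2,-1$. The walk $1+X_1+\dots+X_n$ of action 1 has positive drift. It stays positive forever with positive probability, and the same failure follows.

### 4.2. Averaged Payoffs

The assumption that samples have mean $Q^*(s,a)$ is an idealization. Algorithm 1 of Liu et al. (2024) passes one payoff to every pair on the path, and these payoffs need not satisfy the assumption. In that case (4) can fail without any tie.

Let the root have two actions, each leading to a state with two terminal actions. The terminal rewards have densities, with means $0.9,0.1$ below action 1 and $0.7,0.5$ below action 2. Use the Gaussian formulas with common $\sigma$ and $\sigma^0$ and with distinct prior means supplied by the value network. The network evaluation of a new child equals the prior mean, so it leaves (1) unchanged. All other payoffs are fresh rewards with densities. Hence, almost surely, no visit is tied.

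With two actions, (3) selects an action with the larger $v-\tilde v$, which here is a least-sampled one. Every state thus splits its visits evenly, and the root estimates converge to $0.5$ and $0.6$. The optimal values are $0.9$ and $0.7$, so the search almost surely settles on the wrong action.

**Remark 3.** A Bellman backup repairs this failure. Consider a search tree whose only rewards are nondegenerate Gaussian or Bernoulli rewards at step $H$. Assume pairwise distinct values at every state, including those at step $H$, and use the tie rule of Proposition 3(iii). Before step $H$, replace $X_1+\dots+X_n$ in (1) by $nV^K(s')$, where $s'$ is the child state. Then (4) holds almost surely.

Indeed, for distinct values the proof of Proposition 1 uses only three facts: inequality (2) holds, an action's statistics change only when it is selected, and every infinitely sampled action has $m\to\mu$ with $n|m-\mu|$ unbounded. The first two remain true. The third holds at step $H$ and passes from child to parent through

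$$(\kappa+n)(m-\mu)=\kappa(m^0-\mu)+n\big(V^K(s')-V^*(s')\big).$$

This is because, by induction, $V^K(s')$ is eventually the posterior mean of the optimal action at $s'$, whose sample count is at most $n$ and runs through all large integers. The proof of Proposition 3(iii) then applies.

## 5. Conclusion and Future Work

Under its stated sampling model, the consistency of AOAT follows from two score comparisons and the unboundedness of a random walk, provided that posterior ties cease. Persistent ties can defeat the policy, as can averaged payoffs that violate the model. Finite-budget error bounds and the use of estimated sampling variances are not treated here and merit further study.

# Appendix

## A. Proof of Propositions

Almost surely, the sample sequence of each pair satisfies

$$m\to\mu,\qquad v\to0,\qquad \limsup_{n\to\infty}\frac{|m-\mu|}{v}=\infty.\tag{5}$$

The first two limits follow from the strong law of large numbers and (2). For the third, (1) and (2) give

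$$\frac{B\,|m-\mu|}{v}\ge\Big|\kappa(m^0-\mu)+\sum_{j\le n}(X_j-\mu)\Big|,$$

and a nondegenerate random walk is almost surely unbounded. In the degenerate Bernoulli cases $\mu\in\{0,1\}$, we have $|m-\mu|\ge m(1-m)\ge nv$ instead.

**Proof of Proposition 1.** Call an action *active* if it is selected infinitely often, and *starved* otherwise. Suppose that some action is starved. Discard finitely many visits, so that every remaining visit is untied, follows (3), and selects an active action. The statistics of starved actions are now constants, and the gaps $d_a$ are positive and bounded. The selected action minimizes

$$W(i)=\frac1{\mathcal V(i)}=\max_{a\ne b}\frac{v_b^{\,i}+v_a^{\,i}}{d_a^2}.$$

*First comparison.* Suppose that the leader $b$ at a sufficiently late visit is starved. Then $v_b-\tilde v_b>v_i$ for every active $i$, so each numerator in $W(b)$ is smaller than the corresponding numerator in $W(i)$. No active action could be selected. Hence the leader is eventually always active.

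*Choice of visits.* There are an active action $b$ and an infinite sequence of visits along which

$$\frac{|m_b-\mu_b|}{v_b}\to\infty,\qquad \frac{m_b-m_a}{\sqrt{v_b+v_a}}\to+\infty\quad\text{for every active }a\ne b.\tag{6}$$

If one active action has a larger value than all other active actions, take it as $b$, and (6) is immediate from (5). Section B supplies (6) when the largest value is shared. From now on we consider only late visits in this sequence. At these visits $b$ is the leader.

*Second comparison.* Let $c$ maximize $v_c/d_c^2$ among the starved actions. The selected action $i$ is not $c$, and $v_b\to0$, so

$$W(c)\ \ge\ W(i)\ >\ \frac{v_c}{d_c^2}\ >\ \frac{v_b+\tilde v_c}{d_c^2}.$$

The maximum defining $W(c)$ is therefore attained at some $e\ne b,c$, and $(v_b+v_e)/d_e^2>v_c/d_c^2$. The right side is bounded away from zero, so (6) shows that $e$ is starved. The choice of $c$ then gives $v_e/d_e^2\le v_c/d_c^2$. Together, these two inequalities read

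$$\frac{v_e}{v_c}\ \le\ \Big(\frac{d_e}{d_c}\Big)^2\ <\ \frac{v_e+v_b}{v_c}.$$

Pass to a subsequence on which $c$ and $e$ are fixed, and put $\rho=\sqrt{v_e/v_c}>0$. Then $d_e/d_c=\rho+O(v_b)$, so

$$m_c-m_e=d_e-d_c=(\rho-1)(m_b-m_c+\varepsilon)+O(v_b).$$

The left side is a constant, and it is nonzero because the visits are untied. Hence $\rho\ne1$, and solving for $m_b$ gives $m_b=\text{constant}+O(v_b)$. Since $m_b\to\mu_b$, the constant is $\mu_b$. This contradicts the first limit in (6). $\square$

**Proof of Proposition 2.** The root has infinitely many visits. By Proposition 1, a state in $\mathcal S$ with infinitely many visits selects each of its actions infinitely often. Each of its children in $\mathcal S$ is therefore expanded and also has infinitely many visits. By induction on the time step, every pair is sampled infinitely often.

Now (5) gives $Q^K(s,a)\to Q^*(s,a)$. The other two limits in (4) follow because the action sets are finite and $a^*(s)$ is unique. Conversely, posterior means with distinct limits are eventually distinct. $\square$

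**Proof of Proposition 3.** (i) Fix two actions at a state and sample counts $(n,n')\ne(0,0)$. The difference of their posterior means at these counts is a nondegenerate Gaussian variable, so it is almost surely nonzero. There are countably many such choices. Thus a tie can occur only between two unsampled actions with equal prior means. Under either hypothesis, all but finitely many visits are untied and follow (3), and the proof of Proposition 2 applies.

(ii) A tie between actions $a$ and $c$ requires

$$\frac{\alpha_a+x}{\alpha_a+\beta_a+n}=\frac{\alpha_c+x'}{\alpha_c+\beta_c+n'}$$

for some integers $0\le x\le n$ and $0\le x'\le n'$. The left side is strictly increasing in $\alpha_a$, so each of these countably many equations defines a null set. Outside their union no visit is tied, and Proposition 2 applies.

(iii) Consider a state with infinitely many visits. If infinitely many are tied, a least-sampled action is selected infinitely often, so the smallest sample count tends to infinity. Otherwise Proposition 1 gives the same conclusion. The induction in the proof of Proposition 2 completes the argument. $\square$

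## B. Actions with Equal Values

This section proves (6) when several active actions share the largest active value $\mu$. It is not needed when the values are distinct.

First consider degenerate Bernoulli samples. A shared value $\mu=1$ contradicts uniqueness of the optimal action. If $\mu=0$, all active posterior means tend to zero, while starved ones are positive constants. A starved action would then eventually lead, which the first comparison excludes.

It therefore suffices to fix a set $T$ of actions with common mean $\mu$ and nondegenerate samples, and to prove the claim below. Decisions at $s$ use only samples at $s$, so we may regard its visits as a one-stage run continued forever. Let $\mathcal F_j$ be the history of this run after $j$ selections.

Call a visit *$C$-good* if, for some $n\ge1$ and $b\in T$, every action in $T$ has at least $n$ samples and

$$m_b-\mu\ge C/\sqrt n,\qquad m_b-m_a\ge C/\sqrt n\quad\text{for all }a\in T\setminus\{b\}.$$

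*Claim: almost surely, if all actions in $T$ are active, there are infinitely many $C$-good visits for every positive integer $C$.*

The claim implies (6). Take $T$ to be the set of best active actions, for which there are finitely many possibilities. By (2), at a $C$-good visit the first ratio in (6) is at least $C/B$, and the second is at least $C/\sqrt{2B}$ for $a\in T\setminus\{b\}$. Let $C\to\infty$ and fix $b$ along a subsequence. Active actions outside $T$ have smaller values and are covered by (5).

To prove the claim, we use the inequality of Hájek and Rényi (1955). For independent centered variables $\xi_r$ and positive nonincreasing constants $c_r$,

$$\Pr\Big\{\sup_r c_r|\xi_1+\dots+\xi_r|>y\Big\}\le y^{-2}\sum_r c_r^2\operatorname{Var}\xi_r .$$

Let $Y_a(r)$ be the value of $m_a-\mu$ after $r$ samples of $a$. For $r\ge q$, (1) gives

$$Y_a(r)=\frac{\kappa_a+q}{\kappa_a+r}\,Y_a(q)+\frac1{\kappa_a+r}\sum_{j=q+1}^r(X_{a,j}-\mu).\tag{7}$$

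Since $\sum_{r>q}r^{-2}\le1/q$, it follows for $q\ge n$ that

$$\Pr\Big\{\sup_{r\ge q}|Y_a(r)|>|Y_a(q)|+\frac{x}{\sqrt n}\ \Big|\ X_{a,1},\dots,X_{a,q}\Big\}\le\frac B{x^2}.\tag{8}$$

Put $R_n=\sqrt n\,\max_{a\in T}\sup_{r\ge n}|Y_a(r)|$. The moments $\mathbb E[nY_a(n)^2]$ are bounded, so (8) shows that $R_n$ is bounded in probability. By Fatou's lemma, $\liminf_n R_n<\infty$ almost surely.

Fix positive integers $R$, $C$, and $k$, and set $x=\sqrt{2B}$. Let $G$ be the event that either a $C$-good visit occurs after time $k$ or some action in $T$ is starved. Let $\tau_n$ be the first time at which every action in $T$ has at least $n$ samples. At that time some $b\in T$ has exactly $n$.

Suppose that $n>k$, that $\tau_n<\infty$, and that $|m_a-\mu|\le R/\sqrt n$ at time $\tau_n$ for every $a\in T$. Given $\mathcal F_{\tau_n}$, the unrevealed samples are independent and have their original distributions. The following two events are therefore conditionally independent.

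- For every $a\in T\setminus\{b\}$, we have $|Y_a(r)|\le(R+x)/\sqrt n$ at its current count and all later counts $r$. By (8), this has probability at least $2^{-|T|}$.
- We have $Y_b(2n)\ge(R+x+C)/\sqrt n$. By (7) and the central limit theorem, this has probability at least some $p>0$ for all large $n$, where $p$ depends on neither $n$ nor the history.

If both occur, then either $b$ is starved or the visit following its $2n$-th sample is $C$-good. Hence $\Pr\{G\mid\mathcal F_{\tau_n}\}\ge2^{-|T|}p$.

On the event that all of $T$ is active and $\liminf_nR_n<R$, this bound holds for infinitely many $n$, and $\tau_n\to\infty$. Lévy's zero-one law states that $\Pr\{G\mid\mathcal F_j\}\to\mathbb 1_G$ almost surely, so $G$ occurs almost surely on that event. Taking all $R$, $C$, and $k$ proves the claim. $\square$
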